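# Identification of a two-point nonlocal diffusion parameter from one state: lower bounds and a matching rough kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a Lipschitz parameter $\vartheta(x,y)$ from one solution of a volume-constrained diffusion equation of order $2s$ in $\mathbb R^n$ is studied. The known kernel is the truncated fractional kernel times a factor bounded above and below. We ask for which $\alpha$ the weighted $L^1$ parameter error of D'Elia and Gunzburger is bounded by the $\alpha$th power of the energy error of the state. Their analysis uses $\alpha=1$. Set
$$\alpha^*=\min\Big\{\frac{2}{n+2+4s},\ \frac{2\mu}{(n+2)(\mu+s)}\Big\},\qquad \mu=\min\{1,2-2s\}.$$
At parameters in the interior of the admissible set, no kernel admits $\alpha>\alpha^*$, provided that on some ball the state is nonconstant and continuous ($C^1$ if $s>1/2$). Conversely, on Lipschitz domains with the exterior ball condition, an explicit continuous factor admits every $\alpha<\alpha^*$. This holds for all nonzero Lipschitz sources if $s>1/2$, and for states in $H^2(\mathbb R^n)$ if $s\le1/2$. For $s>1/2$ and such sources, one state determines the parameter on all interacting pairs for a generic continuous factor, although this fails for every Lipschitz factor.

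## 1 Introduction

Nonlocal diffusion operators describe peridynamic materials, anomalous transport, and jump processes [5, 7]. Their coefficients are attached to pairs of points and usually have to be inferred from observed solutions. For a bounded domain $\Omega\subset\mathbb R^n$, we consider
$$2\int_{\mathbb R^n}\big(u(x)-u(y)\big)\,\vartheta(x,y)\,\gamma(x,y)\,dy=f(x)\ \text{ in }\Omega,\qquad u=0\ \text{ outside }\Omega. \tag{1}$$
The kernel $\gamma$ is known. It equals $\sigma(x,y)|x-y|^{-n-2s}$ within an interaction radius $\varepsilon$, with a measurable factor $\sigma$ that lies between positive constants. The unknown parameter $\vartheta$ belongs to a bounded set $\mathcal C$ of Lipschitz functions, and $u(\vartheta)$ denotes the solution.

D'Elia and Gunzburger [6] estimate $\vartheta$ by fitting a single state. Their finite element error bound [6, Theorem 4.1] rests on a discrete form of the case $\alpha=1$ of
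$$\iint|\vartheta-\vartheta^*|\,\big(u^*(x)-u^*(y)\big)^2\gamma\,dy\,dx\ \le\ K\,|||u(\vartheta)-u^*|||^{\alpha}\qquad\forall\,\vartheta\in\mathcal C. \tag{2}$$
Here $\vartheta^*$ is the true parameter, $u^*=u(\vartheta^*)$, and $|||\cdot|||$ is the energy norm. Their derivation puts the sign of the parameter error, which depends on $(x,y)$, into a test function of $x$ alone. An elementary argument (Section 2.3) shows that the bound is false for $\sigma=1$. Since the unknown has $2n$ variables and the datum has $n$, one might expect (2) to fail for every kernel and every $\alpha>0$.

The main contribution of this paper is to show that (2) does hold for suitable rough kernels of the class considered in [6], and to determine how large $\alpha$ can be. Let
$$\mu=\min\{1,2-2s\},\qquad \kappa=\max\Big\{2,\frac{n+2}{2\mu}\Big\},\qquad \alpha^*=\frac1{1+n/2+s\kappa}. \tag{3}$$
For $f\neq0$ and $\vartheta^*$ in the interior of $\mathcal C$, we prove that every kernel requires $\alpha\le 2/(n+2+4s)$. If on some ball $u^*$ is nonconstant and continuous ($C^1$ if $s>1/2$), then $\alpha\le\alpha^*$. We then construct a continuous factor $\sigma$, arbitrarily close to $1$, for which (2) holds with every $\alpha<\alpha^*$. For $s>1/2$ any nonzero Lipschitz source is allowed, and for $s\le1/2$ we assume $u^*\in H^2(\mathbb R^n)$. For the values $n=1$, $s=0.7$, $f=1$ used in [6], the threshold is $\alpha^*=4/13$.

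The kernel assigns to each small cube in the $y$ variable its own frequency in the $x$ variable, so that the integral in (1) keeps the contributions of the cubes apart. Resolving $\vartheta$ on a scale $h$ takes frequencies of size $h^{-\kappa}$. There must be room for $h^{-2n}$ numbers, and the oscillations must be too fast for a Lipschitz parameter to imitate. These two requirements give the two entries of $\kappa$.

For local equations with a scalar coefficient, stability and error estimates from one state are classical [1, 3, 9, 10]. The nonlocal results closest to ours concern unknowns with fewer variables. They include radial or convolution kernels learned from input-output pairs [11, 17, 18], and product-form coefficients recovered from exterior data [4, 16]. Wang, Lu, and Yu [17] show that rough inputs can improve kernel recovery. We know of no earlier uniqueness or stability theorem for a general two-point parameter from one state.

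Separating channels by modulation is a standard idea in signal processing; see [8], and see [13] for the related identification of band-limited operators from one input. Instability proofs by counting go back to Mandache [12] (see also [2]), and the extreme point argument of Lemma 3.1 comes from the theory of widths [14]. The use of the relative parameter error in a test function follows [3].

Section 2 fixes the setting. Section 3 contains the lower bounds and Section 4 the construction. Section 5 treats generic kernels and finite dimensional approximations, and Section 6 lists what remains open.

## 2 Kernels and volume-constrained problems

### 2.1 Notation

Throughout, $0<s<1$, $\varepsilon>0$, and $\Omega$ is a bounded connected Lipschitz domain with the uniform exterior ball condition. Every bounded convex domain qualifies. We write
$$\mathcal B=\{(x,y):x\in\Omega,\ |x-y|<\varepsilon\},\qquad Dv(x,y)=v(x)-v(y),\qquad z=y-x.$$
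The symbol $\|\cdot\|$ denotes an $L^2$ norm, and $\|b\|_{1,\infty}=\|b\|_\infty+\|\nabla b\|_\infty$. The constants $K$, and those implied by $\lesssim$ and $\asymp$, may depend on the data and on $\vartheta^*$. They do not depend on the scales introduced below or on the competing parameter $\vartheta$.

All cubes are open and dyadic. Fix $\phi\in C_c^\infty((0,1)^n)$ with $0\le\phi\le1$ and $|\{\phi=1\}|\ge 9/10$, and let $\phi_Q$ be its rescaled copy in the cube $Q$.

### 2.2 The kernel and the state equation

Let $\gamma_0(z)=|z|^{-n-2s}$ for $|z|<\varepsilon$, and $\gamma_0(z)=0$ otherwise. A *kernel* is a function $\gamma=\sigma\gamma_0$ whose *factor* $\sigma(x,y)$ is symmetric, measurable, and bounded between positive constants. This is Case 1 of [6]. We set
$$V_c=\{v\in H^s(\mathbb R^n):v=0\text{ outside }\Omega\},\qquad \mathcal E_b(u,v)=\iint b\,Du\,Dv\,\gamma,\qquad |||v|||^2=\mathcal E_1(v,v).$$
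On $V_c$ the energy norm is equivalent to the $H^s$ norm [7].

Given $0<\vartheta_0<\vartheta_1$ and $\vartheta_2>0$, the set $\mathcal C$ consists of the symmetric Lipschitz functions on $\mathbb R^{2n}$ with $\vartheta_0\le\vartheta\le\vartheta_1$ and $\|\nabla\vartheta\|_\infty\le\vartheta_2$. Only their values on $\mathcal B$ affect the state. A parameter is *interior* if all three bounds hold with a positive margin. For $f\in V_c'$, the state $u(\vartheta)\in V_c$ is defined by $\mathcal E_\vartheta(u(\vartheta),v)=\langle f,v\rangle$ for all $v\in V_c$.

Fix $\vartheta^*\in\mathcal C$. For symmetric bounded $b$, define
$$\|b\|_*=\iint|b|\,(Du^*)^2\gamma,\qquad \langle Tb,v\rangle=\mathcal E_b(u^*,v).$$
The left side of (2) is $\|\vartheta-\vartheta^*\|_*$. Since $\mathcal E_\vartheta(u^*-u(\vartheta),v)=\langle T(\vartheta-\vartheta^*),v\rangle$, we have
$$\vartheta_0\,|||u(\vartheta)-u^*|||\le\|T(\vartheta-\vartheta^*)\|_{V_c'}\le\vartheta_1\,|||u(\vartheta)-u^*|||. \tag{4}$$
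If $b$ vanishes near the diagonal, we identify $Tb$ with the function $2\int b\,Du^*\gamma\,dy$ on $\mathbb R^n$. Its integral is zero by antisymmetry.

If $F\in L^2(\mathbb R^n)$ has mean zero on every cube of side $H$, then
$$\|F\|_{V_c'}\lesssim H^s\|F\|. \tag{5}$$
Indeed, the mean $v_Q$ of a test function on such a cube satisfies $\int_Q|v-v_Q|^2\lesssim H^{2s}\iint_{Q\times Q}(Dv)^2|z|^{-n-2s}$.

### 2.3 Lipschitz factors

Suppose that $\sigma$ is Lipschitz and $\vartheta^*$ is interior. Take balls $A,A'\subset\Omega$ with disjoint closures whose union has diameter less than $\varepsilon$. Choose nonzero $\varphi\in C_c^\infty(A)$ and $\psi\in C_c^\infty(A')$, both orthogonal to $1$ and to $u^*$. Then
$$b(x,y)=\frac{\varphi(x)\psi(y)+\psi(x)\varphi(y)}{\gamma(x,y)},$$
extended by zero, is Lipschitz and satisfies $Tb=0$. By (4), $\vartheta^*+tb$ has the state $u^*$ for all small $t$.

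In particular, let $\sigma=1$, let $\vartheta^*$ be constant, and define $f$ by (1) from a nonzero $u^*\in C_c^\infty(\Omega)$. Choose the balls so that $Du^*\ne0$ on $A\times A'$. All data are then smooth, and two smooth parameters at positive $\|\cdot\|_*$-distance fit the target $u^*$ exactly. Discrete minimizers cannot converge to both, so [6, Theorem 4.1] fails as stated. The computations in [6] restrict $\vartheta$ to functions of $(x+y)/2$, and this argument does not concern them.

## 3 Lower bounds

In this section the kernel is arbitrary and $u=u^*\ne0$. We build perturbations from the functions
$$b_{QQ'}(x,y)=\phi_Q(x)\phi_{Q'}(y)+\phi_{Q'}(x)\phi_Q(y).$$
For cubes of a fixed side, distinct unordered pairs $\{Q,Q'\}$ give disjoint supports.

### 3.1 Arbitrary states

**Lemma 3.1.** *For every small dyadic $h$ there is a symmetric $b$ with*
$$\|b\|_{1,\infty}\lesssim1,\qquad \|b\|_*\gtrsim h,\qquad \|Tb\|_{V_c'}\lesssim h^{1+n/2+2s}.$$

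*Proof.* Since $|||u|||>0$, there are cubes $A,A'$ with disjoint closures and a set $E\subset A\times A'$ of positive measure on which $(Du)^2\gamma\gtrsim1$. Consider the pairs $Q\subset A$, $Q'\subset A'$ of side $h$ for which $E$ fills at least half of $Q\times Q'$. By the Lebesgue density theorem, their number $m$ satisfies $m\gtrsim h^{-2n}$. By the choice of $\phi$, each has $\|b_{QQ'}\|_*\gtrsim h^{2n}$.

For $t\in\mathbb R^m$ put $b_t=h\sum t_{QQ'}b_{QQ'}$. We have $Du\,\gamma\in L^2(A\times A')$, and the Cauchy–Schwarz inequality gives
$$\|Tb_{QQ'}\|^2\le 8h^n\|Du\,\gamma\|^2_{L^2(Q\times Q')}.$$
Thus the squared singular values of $t\mapsto Tb_t$ sum to $O(h^{n+2})$. On a subspace of codimension at most $m/4$ we therefore have
$$\|Tb_t\|^2\lesssim h^{n+2}|t|^2/m.$$

Choose a dyadic $H\asymp h^2$ such that $A\cup A'$ contains at most $m/4$ cubes of side $H$. Requiring in addition that $Tb_t$ have mean zero on these cubes leaves a subspace $Y$ of dimension at least $m/2$.

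Let $t$ be an extreme point of $Y\cap[-1,1]^m$. At least $\dim Y$ of its coordinates have modulus one. Otherwise some nonzero element of $Y$ would vanish at all those coordinates, and $t$ could be moved both ways along it. Hence $\|b_t\|_*\gtrsim h$, $\|b_t\|_{1,\infty}\lesssim1$, and $\|Tb_t\|\lesssim h^{1+n/2}$. Now apply (5). $\square$

### 3.2 States that are regular on some ball

The second obstruction uses the following condition.

**(R)** On some ball in $\Omega$, the state $u^*$ is nonconstant and continuous. If $s>1/2$, it is also $C^1$ there.

Under (R), fix a cube $P_0$ on which $u$ is not constant, with closure in that ball, side $H_0$, and diameter less than $\varepsilon$. If $s>1/2$, we choose it so that $|\nabla u-p|\le|p|/2$ on $P_0$ for some vector $p\ne0$. The *regular* cubes are $P_0$ and, if $s>1/2$, all its subcubes. There is $r_0\in(0,1)$ such that the oscillation $o$ of $u$ on any regular cube $P$ of side $H$ satisfies
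$$o\asymp H,\qquad |Du(x,y)|<o/8\quad\text{for }x,y\in\overline P,\ |x-y|\le r_0H. \tag{6}$$
For $s>1/2$ this follows from the gradient bound. For $s\le1/2$ it is uniform continuity on one fixed cube.

The next lemma cancels the low frequencies of a residual.

**Lemma 3.2.** *Let $P$ be a regular cube of side $H$, divided into cubes of side $H'\le r_0H/\sqrt n$. Suppose that $\int_PF=0$ and that the means of $F$ on these subcubes have modulus at most $\Lambda$. Then there is a symmetric $b\in C_c^\infty(P\times P)$, vanishing near the diagonal, such that $F-Tb$ has mean zero on each subcube and*
$$\|b\|_\infty+H'\|\nabla b\|_\infty\lesssim\Lambda H^{2s-1},\qquad\|Tb\|_\infty\lesssim\Lambda.$$

*Proof.* There are $L=(H/H')^n$ subcubes. Call two of them *linked* if $|Du|\ge o/8$ on their product. On such a product $Du$ has constant sign, and (6) gives $|x-y|\asymp H$ and $|Du|\gamma\asymp H^{1-n-2s}$. Therefore
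$$w_{QQ'}:=\int_QTb_{QQ'}=-w_{Q'Q},\qquad |w_{QQ'}|\asymp H'^{\,2n}H^{1-n-2s}.$$

Let $\mathcal S_+$ consist of the subcubes that meet $\{u\ge\sup_Pu-o/8\}$, and $\mathcal S_-$ of those that meet $\{u\le\inf_Pu+o/8\}$. By (6), both families have $\gtrsim L$ members, and $u$ oscillates by at most $o/8$ on any subcube. Hence each subcube is linked to all members of at least one of the two families. Also, each member of $\mathcal S_+$ is linked to each member of $\mathcal S_-$.

Let every subcube $Q$ send the amount $\int_QF$, in equal parts, to the members of one family to which it is linked. The two families receive totals $a$ and $-a$, with $|a|\le L\Lambda H'^{\,n}$. Next, let each member of $\mathcal S_+$ send $a/(|\mathcal S_+||\mathcal S_-|)$ to each member of $\mathcal S_-$. The net flow $J_{QQ'}=-J_{Q'Q}$ is supported on linked pairs and satisfies
$$\sum_{Q'}J_{QQ'}=\int_QF,\qquad |J_{QQ'}|\lesssim\Lambda H'^{\,n}/L.$$

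Set $b=\sum(J_{QQ'}/w_{QQ'})\,b_{QQ'}$, where the sum is over unordered linked pairs. Then $\int_QTb=\int_QF$ for each $Q$. The coefficients are $O(\Lambda H^{2s-1})$, which gives the bounds on $b$. Finally, $|Tb|\lesssim\|b\|_\infty H^{1-2s}\lesssim\Lambda$. $\square$

**Lemma 3.3.** *Assume (R) and fix an integer $I>1/\mu$. For every small dyadic $\tau$ there is a symmetric $b$ with*
$$\|b\|_{1,\infty}\lesssim1,\qquad\|b\|_*\gtrsim\tau^{2(2+\mu I)/(n+2)},\qquad\|Tb\|_{V_c'}\lesssim\tau^{1+(\mu+s)I}.$$
*The constants may depend on $I$.*

*Proof.* Put $H_\nu=\tau^\nu H_0$ and $\Lambda=\tau^{1+\mu I}$, and choose a dyadic $h$ with $h^{1+n/2}\asymp\tau\Lambda$. Since $\mu I>1$, we have $\Lambda/h\to0$ as $\tau\to0$.

Fix cubes $A,A'\subset P_0$ with $|Du|\gtrsim1$ on $A\times A'$. Let $b_0=h\sum\pm b_{QQ'}$, where the sum is over all $Q\subset A$ and $Q'\subset A'$ of side $h$. For any signs, $\|b_0\|_{1,\infty}\lesssim1$ and $\|b_0\|_*\gtrsim h$.

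For each $x$, the value $Tb_0(x)$ is a signed sum of $O(h^{-n})$ terms of size $O(h^{1+n})$. By Khintchine's inequality, integrated in $x$, some choice of signs gives $\|Tb_0\|_{L^{nI}}\lesssim h^{1+n/2}$. By Hölder's inequality, the means of $Tb_0$ on cubes of side at least $H_I$ are then $O(\tau^{-1}h^{1+n/2})=O(\Lambda)$. Its mean on $P_0$ is zero.

If $s\le1/2$, apply Lemma 3.2 once, with $P=P_0$, $H'=H_I$, and $F=Tb_0$. The correction $b_1$ satisfies $\|\nabla b_1\|_\infty\lesssim\Lambda\tau^{-I}\le1$.

If $s>1/2$, define $b_1,\dots,b_I$ successively. To obtain $b_\nu$, apply Lemma 3.2 to $F=T(b_0-b_1-\dots-b_{\nu-1})$ on each subcube of $P_0$ of side $H_{\nu-1}$, with $H'=H_\nu$, and add the results. The hypotheses hold by induction, because each $Tb_\nu$ with $\nu\ge1$ is $O(\Lambda)$ pointwise. Moreover,
$$\|\nabla b_\nu\|_\infty\lesssim\Lambda\tau^{-1}H_{\nu-1}^{2s-2}\lesssim1.$$

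In both cases, let $b$ be $b_0$ minus the corrections. These are $O(\Lambda)$ pointwise, so $\|b\|_{1,\infty}\lesssim1$ and $\|b\|_*\gtrsim h$. The function $Tb$ has $L^2$ norm $O(\Lambda)$ and mean zero on all cubes of side $H_I$. The last estimate follows from (5). $\square$

**Theorem 3.1.** *Let $\gamma$ be any kernel, $f\in V_c'\setminus\{0\}$, and $\vartheta^*$ an interior parameter. If (2) holds with an exponent $\alpha>0$, then $\alpha\le2/(n+2+4s)$. If $u^*$ also satisfies (R), then $\alpha\le\alpha^*$.*

*Proof.* For the perturbations of Lemma 3.1, $\vartheta^*+tb$ belongs to $\mathcal C$ for a fixed small $t>0$. Thus (2) and (4) give $\|b\|_*\lesssim\|Tb\|_{V_c'}^\alpha$. Letting $h\to0$ proves the first claim. In the same way, Lemma 3.3 gives
$$\alpha\le\frac{2(2+\mu I)}{(n+2)\big(1+(\mu+s)I\big)}.$$
As $I\to\infty$, the right side tends to $2\mu/((n+2)(\mu+s))$. The smaller of the two bounds is $\alpha^*$. $\square$

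## 4 A kernel that identifies the parameter

### 4.1 The construction

Choose $R$ so that the $\varepsilon$-neighborhood of $\Omega$ lies in $B_R(0)$. For each level $\ell\ge1$, let
$$h_\ell=2^{-\ell},\qquad k_\ell=2\pi h_\ell^{-2}\big\lceil\ell^3h_\ell^{2-\kappa}\big\rceil .$$
Then $k_\ell\asymp\ell^3h_\ell^{-\kappa}$ and $k_{\ell+1}\ge4k_\ell$. Let $\mathcal I_\ell$ be the set of pairs $(Q,Q')$ of cubes of side $h_\ell$ with $Q\times Q'\subset\mathcal B$. To such a cube $Q'$, with center $y_{Q'}$, assign the frequency
$$\xi_{Q'}=k_\ell(y_{Q'}+4Re_1),\qquad\text{so that}\qquad 3Rk_\ell\le\xi_{Q'}\cdot e_1\le|\xi_{Q'}|\le5Rk_\ell. \tag{7}$$
Define
$$\omega_\ell(x,y)=\sum_{(Q,Q')\in\mathcal I_\ell}\phi_Q(x)\phi_{Q'}(y)\cos(\xi_{Q'}\cdot x),\qquad \omega(x,y)=\sum_{\ell\ge1}\frac{\omega_\ell(x,y)+\omega_\ell(y,x)}{\ell^2}.$$
The function $\omega$ is continuous, symmetric, bounded by $4$, and zero for $|z|\ge\varepsilon$. For a small $\eta>0$, our kernel is given on $|z|<\varepsilon$ by
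$$\gamma=\gamma_0+\lambda\omega,\qquad\lambda(z)=\begin{cases}\eta\,|z|^{-n/2-s},&s>1/2,\\[1mm] \eta\,|z|^{-n/2}/\log(2\varepsilon/|z|),&s\le1/2.\end{cases} \tag{8}$$
Its factor $\sigma_\eta=1+|z|^{n+2s}\lambda\omega$ is continuous and tends to $1$ uniformly as $\eta\to0$. We fix any $\eta$ for which $\sigma_\eta\ge1/2$. The kernel does not depend on $f$ or on $\mathcal C$.

### 4.2 Recovery of a two-point function from one integral

For a function $q$ on $\mathcal B$, put
$$\mathcal Mq(x)=\int_{|y-x|<\varepsilon} q(x,y)\,\omega(x,y)\,dy,\qquad x\in\Omega.$$
The following lemma shows that $\mathcal M$ is injective on $H^1(\mathcal B)$, even modulo $H^1(\Omega)$.

**Lemma 4.1.** *There is $\ell_0$ with the following property. Let $q\in H^1(\mathcal B)$ and $\mathcal Mq=F+G_1+G_2$, with $F,G_2\in L^2(\Omega)$ and $G_1\in H^1(\Omega)$. Then, for $\ell\ge\ell_0$, $h=h_\ell$, and $k=k_\ell$,*
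$$\|q\|\lesssim h\|\nabla q\|+\ell^2h^{-n/2}\big(k^s\|F\|_{V_c'}+k^{-1}\|G_1\|_{H^1}+\|G_2\|\big).$$

*Proof.* For $G\in L^2(\Omega)$ define the array
$$(\mathsf AG)_{QQ'}=h^{-n}\int\phi_Q\,G\,e^{-i\xi_{Q'}\cdot x}dx,\qquad(Q,Q')\in\mathcal I_\ell.$$
We write $|\cdot|$ for the Euclidean norm of an array. Frequencies of level $\ell$ differ by elements of $(2\pi/h)\mathbb Z^n$, so their exponentials are orthogonal on each $Q$. For $\zeta\in\mathbb R^n$, Bessel's inequality and integration by parts give
$$\sum_{Q'}|\zeta-\xi_{Q'}|^{2j}\Big|\int_Qw\,e^{i(\zeta-\xi_{Q'})\cdot x}dx\Big|^2\le h^n\|\nabla^jw\|^2,\qquad w\in H_0^j(Q),\quad j=0,1,2. \tag{9}$$

*Step 1: the data.* We claim that
$$h^{n/2}|\mathsf AG_2|\le\|G_2\|,\qquad h^{n/2}|\mathsf AG_1|\lesssim k^{-1}\|G_1\|_{H^1},\qquad h^{n/2}|\mathsf AF|\lesssim k^s\|F\|_{V_c'}. \tag{10}$$
The first bound is (9) with $j=0$ and $\zeta=0$.

For the second, let $g_Q$ be the mean of $G_1$ on $Q$. Apply (9) with $j=1$ to $\phi_Q(G_1-g_Q)$, and use Poincaré's inequality on $Q$. Then apply (9) with $j=2$ to $\phi_Qg_Q$. This produces the factor $(kh)^{-2}\le k^{-1}$.

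For the third, take an array $t$ and let $v=\sum t_{QQ'}\phi_Qe^{-i\xi_{Q'}\cdot x}\in C_c^\infty(\Omega)$. By orthogonality, $\|v\|\le h^{n/2}|t|$ and $\|\nabla v\|\lesssim kh^{n/2}|t|$. Hence $\|v\|_{H^s}\lesssim k^sh^{n/2}|t|$. Since $\sum t_{QQ'}(\mathsf AF)_{QQ'}=h^{-n}\int Fv$, the bound follows by duality.

*Step 2: the other frequency bands.* Put $X=\|\nabla q\|+h^{-1}\|q\|$, and write
$$\mathcal Mq=\sum_{\nu\ge1}\nu^{-2}\big(\tfrac12U_\nu^++\tfrac12U_\nu^-+W_\nu\big).$$
Here $U_\nu^\pm$ is $\int q\,\omega_\nu(x,y)\,dy$ with the cosines replaced by $e^{\pm i\xi_{Q'}\cdot x}$, and $W_\nu=\int q\,\omega_\nu(y,x)\,dy$. We claim that each of these terms $U$, except $U_\ell^+$, satisfies
$$|\mathsf AU|\lesssim h^{-n/2}k^{-1}X, \tag{11}$$
uniformly in $\nu$.

Consider first the terms $U^\pm_\nu$ other than $U_\ell^+$, and the terms $W_\nu$ with $\nu\le\ell$. Each has the form $\int w(x,y)e^{i\zeta(y)\cdot x}dy$, with $\zeta=0$ in the case of $W_\nu$. The function $w$ is $q$ times a smooth function that is bounded by $1$, has $x$-gradient $O(h_\nu^{-1})$, and vanishes near $|z|=\varepsilon$. By (7), $\zeta(y)$ is at distance at least $R\max\{k,k_\nu\}$ from all frequencies of level $\ell$. Apply (9) with $j=1$ to $\phi_Qw(\cdot,y)$, and then Minkowski's inequality in $y$. This gives
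$$|\mathsf AU|\lesssim\frac{h^{-n/2}}{\max\{k,k_\nu\}}\Big(\|\nabla q\|+(h^{-1}+h_\nu^{-1})\|q\|\Big).$$
Estimate (11) follows, because $h_\nu\ge h$ for $\nu\le\ell$ and $k_\nu h_\nu\ge kh$ for $\nu>\ell$.

For $W_\nu$ with $\nu>\ell$, integration by parts in $y$ gives
$$\|W_\nu\|\lesssim k_\nu^{-1}\big(\|\nabla q\|+h_\nu^{-1}\|q\|\big)\le k^{-1}X.$$
The first bound in (10) then yields (11).

*Step 3: the main term.* For $(Q,Q'')\in\mathcal I_\ell$, let
$$w_{QQ''}(x)=\phi_Q(x)^2\int\phi_{Q''}(y)\,q(x,y)\,dy.$$
These functions lie in $H_0^1(Q)$ and satisfy $\sum\|\nabla w_{QQ''}\|^2\lesssim h^nX^2$. We have
$$(\mathsf AU_\ell^+)_{QQ'}=h^{-n}\sum_{Q''}\int w_{QQ''}\,e^{i(\xi_{Q''}-\xi_{Q'})\cdot x}dx.$$
The term $Q''=Q'$ is a fixed positive multiple of $h^n\bar q_{QQ'}$, where $\bar q_{QQ'}$ is the mean of $q$ with weight $\phi_Q(x)^2\phi_{Q'}(y)$.

To the sum over $Q''\ne Q'$, apply the Cauchy–Schwarz inequality with the weights $|\xi_{Q''}-\xi_{Q'}|$. Then sum over $Q'$ by means of (9) with $j=1$ and $\zeta=\xi_{Q''}$. The array formed by these sums has squared norm at most a constant times
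$$X^2(kh)^{-2}\sum_{m\in\mathbb Z^n,\ 0<|m|\le2R/h}|m|^{-2}\ \lesssim\ \ell\,k^{-2}(h^{-2}+h^{-n})X^2.$$
Combining this with (11), we obtain
$$h^n|\bar q|\lesssim\ell^2|\mathsf A\mathcal Mq|+\ell^2k^{-1}(h^{-1}+h^{-n/2})X\lesssim\ell^2|\mathsf A\mathcal Mq|+\ell^{-1}hX. \tag{12}$$
The last step uses $k\gtrsim\ell^3h^{-\kappa}$ and $\kappa\ge\max\{2,1+n/2\}$.

*Step 4: from the means to $q$.* By Poincaré's inequality, the $L^2$ norm of $q$ on the union of the cubes $Q\times Q'$ is $O(h^n|\bar q|+h\|\nabla q\|)$.

Up to a null set, the rest of $\mathcal B$ lies in a boundary strip of width $O(h)$. The domain $\mathcal B$ is Lipschitz, being a linear image of $\Omega\times B_\varepsilon(0)$. Hence the integral of $|w|$ over the strip is $O(h\|w\|_{W^{1,1}(\mathcal B)})$. For $w=q^2$ this is $O(h\|q\|^2+h\|q\|\|\nabla q\|)$. For small $h$, Young's inequality now gives
$$\|q\|\lesssim h^n|\bar q|+h\|\nabla q\|.$$
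Insert (12) and (10). Since $hX=h\|\nabla q\|+\|q\|$, the term $\ell^{-1}\|q\|$ can be absorbed for large $\ell$. $\square$

**Lemma 4.2.** *Let $u\in H^1(\mathbb R^n)$, $g\in H^1(\Omega)$, and $q\in H^1(\mathcal B)$. Let $c$ be Lipschitz on $\mathbb R^{2n}$ with $c(x,x)=0$, and put*
$$F=g+\int c\,Du\,\gamma_0\,dy+\mathcal Mq.$$
*Then $\|q\|\le K\|F\|_{V_c'}^\alpha$ for $0<\alpha<\alpha^*$. The constant depends on $u,g,q,c$ only through upper bounds for the three $H^1$ norms and for $\|\nabla c\|_\infty$.*

*Proof.* We use
$$\|u-u(\cdot+z)\|\le|z|\,\|\nabla u\|. \tag{13}$$
Since $|c|\lesssim|z|$, the function $x\mapsto c(x,x+z)\,Du(x,x+z)$ has $L^2$ norm $O(|z|^2)$ and $H^1$ norm $O(|z|)$. Split the integral against $\gamma_0$ at $|z|=1/k$, where $k=k_\ell$. The inner part is $O(k^{2s-2})$ in $L^2$, and the outer part is $O(k^{1-\mu}\log k)$ in $H^1$. Thus $\mathcal Mq=F+G_1+G_2$ with
$$k^{-1}\|G_1\|_{H^1}+\|G_2\|\lesssim k^{-\mu}\log k\lesssim\ell\,h_\ell^{1+n/2},$$
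because $\mu\kappa\ge1+n/2$. With $\delta=\|F\|_{V_c'}$, Lemma 4.1 gives
$$\|q\|\lesssim\ell^5\big(h_\ell+h_\ell^{-n/2-s\kappa}\delta\big),\qquad\ell\ge\ell_0.$$
If $\delta=0$, let $\ell\to\infty$. If $\delta>0$ is small, take $h_\ell\asymp\delta^{\alpha^*}$, which gives $\|q\|\lesssim\delta^{\alpha^*}|\log\delta|^5$. For the remaining $\delta$ the claim follows from the assumed bound on $q$. $\square$

We apply this lemma to products $q=p\,Du$. Suppose that $p$ is locally Lipschitz off the diagonal and that
$$|p|+|z|\,|\nabla p|\le\beta(z)\quad\text{for some }\beta\in L^2(B_\varepsilon(0)). \tag{14}$$
Then $\|p\,Du\|_{H^1(\mathcal B)}\lesssim\|\beta\|\,\|u\|_{H^1}$. If $p$ vanishes near the diagonal, this follows from the product rule and (13). In general, cut $p$ off smoothly at distance $r$ from the diagonal. This preserves (14) up to a constant, and we let $r\to0$.

### 4.3 The stability estimate

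Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. We need the following result of Ros-Oton and Serra [15, Proposition 1.1 and Lemma 2.9], stated for $s>1/2$ and our class of domains. If $w\in V_c$ solves $(-\Delta)^sw=g$ weakly in $\Omega$, with $g\in L^\infty(\Omega)$, then $w\in C^1(\Omega)$ and
$$\|w\|_{C^s(\mathbb R^n)}+\|d^{1-s}\nabla w\|_{L^\infty(\Omega)}\lesssim\|g\|_\infty. \tag{15}$$

**Lemma 4.3.** *Let $s>1/2$, $f\in L^\infty(\Omega)$, and let $\gamma$ be given by (8). Then $u(\vartheta)\in C^1(\Omega)$, and $|\nabla u(\vartheta)|\lesssim d^{s-1}$. The states are bounded in $C^s(\mathbb R^n)$ and in $H^1(\mathbb R^n)$. All bounds are uniform in $\vartheta\in\mathcal C$.*

*Proof.* Put $a(x)=\vartheta(x,x)$ and $r(x,y)=\vartheta\gamma-a(x)|z|^{-n-2s}$. Since $n/2+s>1$, we have $|\sigma_\eta-1|\lesssim|z|$. Hence $|r|\lesssim\min\{1,|z|\}|z|^{-n-2s}$.

Fix $t\in(2s-1,s)$, and let $Y$ be the space of functions in $C^t(\mathbb R^n)$ that vanish outside $\Omega$. The operator $\mathcal Nw=2\int r\,Dw\,dy$ is bounded from $Y$ to $L^\infty$. For $w\in Y\cap V_c$ and $v\in V_c$,
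$$\mathcal E_\vartheta(w,v)=\iint Dw\,D(av)\,|z|^{-n-2s}+\int v\,\mathcal Nw.$$

Let $\mathcal G$ be the solution operator on $V_c$ for the form $\iint Dw\,Dv\,|z|^{-n-2s}$, which is a multiple of the form of $(-\Delta)^s$. By the identity above, any solution $w\in Y$ of
$$w+\mathcal G(\mathcal Nw/a)=\mathcal G(f/a)$$
equals $u(\vartheta)$. In particular, the homogeneous equation has only the zero solution. The map $w\mapsto\mathcal G(\mathcal Nw/a)$ is compact on $Y$ by (15), so the Fredholm alternative provides a solution.

By (15), $\|w\|_{C^s}\lesssim1+\|w\|_{C^t}$. Interpolating the last norm between $C^s$ and $L^2$, and using the energy estimate, we get $\|w\|_{C^s}\lesssim1$. The gradient bound follows from (15). The $H^1$ bound follows because $d^{2s-2}$ is integrable and $w$ vanishes continuously on $\partial\Omega$. $\square$

We can now prove the counterpart of Theorem 3.1.

**Theorem 4.1.** *Let $\gamma$ be given by (8) and let $\vartheta^*\in\mathcal C$. Assume one of the following:*

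*(a) $s>1/2$, and $f$ is Lipschitz and not identically zero;*

*(b) $s\le1/2$, and $u^*\in H^2(\mathbb R^n)$.*

*Then (2) holds for every $0<\alpha<\alpha^*$. In case (a), moreover, $u^*$ satisfies (R), and a parameter $\vartheta\in\mathcal C$ with $u(\vartheta)=u^*$ equals $\vartheta^*$ on $\mathcal B$.*

*Proof.* Write $u=u^*$, $b=\vartheta-\vartheta^*$, and $\delta=\|Tb\|_{V_c'}$. Note that $\delta\lesssim1$. By (4), estimate (2) amounts to $\|b\|_*\lesssim\delta^\alpha$.

*Case (a).* We first remove the diagonal values of $b$. Put
$$\rho(x)=\frac{b(x,x)}{\vartheta^*(x,x)},\qquad c(x,y)=b(x,y)-\rho(x)\vartheta^*(x,y).$$
Both functions are uniformly Lipschitz, and $c(x,x)=0$. We have
$$b\,Dv-\vartheta^*D(\rho v)=v(x)c(x,y)-v(y)c(y,x).$$
Testing the state equation with $\rho v$ therefore gives
$$\tfrac12Tb=\tfrac12\rho f+\int c\,Du\,\gamma_0\,dy+\mathcal M(c\lambda Du).$$
By Lemma 4.3, $u\in H^1(\mathbb R^n)$. The function $p=c\lambda$ satisfies (14) with $\beta=K|z|^{1-n/2-s}$. Since $\lambda^2\asymp\gamma$ on $\mathcal B$, Lemma 4.2 yields
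$$\iint_{\mathcal B}c^2(Du)^2\gamma\lesssim\delta^{2\alpha}. \tag{16}$$

Next we show that $u$ is constant on no ball in $\Omega$. Suppose that it is constant on $B_{2r}(x_0)\subset\Omega$. Take $\chi\in C_c^\infty(B_r(x_0))$ with $\chi(x_0)=1$, and set
$$\tilde c(x,y)=\chi(x)\,\vartheta^*(x,y)\min\{1,|z|/r\}.$$
Then $\tilde c\,Du=\chi\vartheta^*Du$, so the state equation gives
$$0=-\tfrac12\chi f+\int\tilde c\,Du\,\gamma_0\,dy+\mathcal M(\tilde c\lambda Du).$$
By Lemma 4.2, $\tilde c\,Du=0$ on $\mathcal B$. Thus $u$ is constant on $B_\varepsilon(x_0)$. It follows that the points of $\Omega$ near which $u$ is constant form an open and relatively closed set. So $u$ is constant on $\Omega$, and hence zero by continuity. This contradicts $f\ne0$. In particular, (R) holds.

We now show that $\rho$ is almost constant. For each $x_0\in\overline\Omega$ there is $y_0\in\Omega$ with $|x_0-y_0|<\varepsilon$ and $u(y_0)\ne u(x_0)$. Choose balls $A\ni x_0$ and $A'\ni y_0$, with $A'\subset\Omega$, such that $(Du)^2\gamma\gtrsim1$ on $A\times A'$. Since
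$$c(y,x)-c(x,y)=\big(\rho(x)-\rho(y)\big)\vartheta^*(x,y),$$
estimate (16) shows that $\rho$ differs from its mean over $A'$ by $O(\delta^\alpha)$ in $L^2(A\cap\Omega)$. Finitely many balls $A$, chosen independently of $\vartheta$, cover $\overline\Omega$. As $\Omega$ is connected, there is a number $\rho_0$ with $\|\rho-\rho_0\|_{L^2(\Omega)}\lesssim\delta^\alpha$.

By Lemma 4.3,
$$\int(Du)^2\gamma\,dy\lesssim1+|\log d(x)|,\qquad x\in\Omega.$$
Here we use the gradient bound for $|z|<d(x)/2$ and the $C^s$ bound elsewhere. The right side belongs to $L^2(\Omega)$. Symmetry, (16), and the Cauchy–Schwarz inequality now give
$$\|b-\rho_0\vartheta^*\|_*\le2\iint_{\mathcal B}\big(|c|+\vartheta_1|\rho(x)-\rho_0|\big)(Du)^2\gamma\lesssim\delta^\alpha.$$
Finally,
$$|\rho_0|\,\mathcal E_{\vartheta^*}(u,u)\le|\langle Tb,u\rangle|+\|b-\rho_0\vartheta^*\|_*\lesssim\delta^\alpha.$$
Therefore $\|b\|_*\lesssim\delta^\alpha$. If $\delta=0$, then $b$ vanishes on $\mathcal B\cap\{Du\ne0\}$. This set is dense in $\mathcal B$, so $b=0$ on $\mathcal B$.

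*Case (b).* Let $L_0$ be the Fourier multiplier with symbol $\int(1-\cos\xi\cdot z)\gamma_0\,dz\lesssim|\xi|^{2s}$. Then $L_0u\in H^1$. With $c(x,y)=b(x,y)-b(x,x)$, the same symmetrization gives
$$\tfrac12Tb=b(x,x)L_0u+\int c\,Du\,\gamma_0\,dy+\mathcal M(b\lambda Du).$$
Now $\lambda\in L^2(B_\varepsilon(0))$, and $p=b\lambda$ satisfies (14) with $\beta=K\lambda$. For $\alpha<\alpha'<\alpha^*$, Lemma 4.2 gives $\|b\lambda Du\|\lesssim\delta^{\alpha'}$. This settles the case $\delta=0$, and only small $\delta>0$ needs further argument.

By (13), the region $|z|<\delta$ contributes $O(\delta^{2-2s})=O(\delta)$ to $\|b\|_*$. Also by (13),
$$\iint_{\delta<|z|<\varepsilon}\Big(\frac{Du\,\gamma}{\lambda}\Big)^2\lesssim\int_\delta^\varepsilon r^{1-4s}\log^2(2\varepsilon/r)\,dr\lesssim|\log\delta|^3.$$
The Cauchy–Schwarz inequality gives $\|b\|_*\lesssim\delta+\delta^{\alpha'}|\log\delta|^{3/2}\lesssim\delta^\alpha$. $\square$

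For $s\le1/2$, conditions (b) and (R) both hold if $f$ is defined by (1) from $\vartheta^*$ and a nonzero $u^*\in C_c^\infty(\Omega)$. Theorems 3.1 and 4.1 therefore match for all $n$ and $s$. At any interior parameter, $\alpha^*$ is the supremum of the exponents in (2) over all kernels and sources whose state satisfies (R).

## 5 Generic kernels and finite dimensional approximation

In this section $s>1/2$. We first show that uniqueness is not special to the kernel (8). Let $\Sigma$ be the set of positive symmetric continuous factors on $\overline{B_R(0)}\times\overline{B_R(0)}$, with the uniform topology. Values of the factor outside this set do not affect the state.

**Theorem 5.1.** *Let $s>1/2$. Consider the factors $\sigma\in\Sigma$ such that, for every nonzero Lipschitz source, any two parameters in $\mathcal C$ with the same state agree on $\mathcal B$. These factors form a dense $G_\delta$ subset of $\Sigma$. None of them is Lipschitz.*

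*Proof.* Let $Z_j$ be the set of factors for which some $\vartheta,\vartheta'\in\mathcal C$ with $\sup_{\mathcal B}|\vartheta-\vartheta'|\ge1/j$ have the same state, for some $f$ with $\|f\|_\infty\ge1/j$ and $\|f\|_{1,\infty}\le j$. The state depends continuously on $\sigma\vartheta$ and $f$ in the uniform norm. Hence $Z_j$ is closed, by the Arzelà–Ascoli theorem. The set in the statement is the complement of $\bigcup_jZ_j$.

If $\sigma'\in\Sigma$ is Lipschitz, then the products $\sigma'\vartheta$ extend to admissible parameters for other values of $\vartheta_0,\vartheta_1,\vartheta_2$. By Theorem 4.1(a), $\sigma'\sigma_\eta$ belongs to no $Z_j$. As $\sigma'$ and $\eta$ vary, these factors are dense in $\Sigma$. The last assertion was proved in Section 2.3. $\square$

For the kernel (8), the least squares method of [6] converges at an algebraic rate. Let $V_c^N\subset V_c$ be finite dimensional spaces with
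$$\inf_{v_N\in V_c^N}|||v-v_N|||\lesssim N^{s-1}\|v\|_{H^1}\qquad\forall\,v\in H_0^1(\Omega),$$
and let $u_N(\vartheta)\in V_c^N$ be the Galerkin state. Let $\mathcal C^M\subset\mathcal C$ contain a parameter within $O(M^{-1})$ of $\vartheta^*$ in $L^\infty(\mathcal B)$.

**Theorem 5.2.** *Assume the hypotheses of Theorem 4.1(a). Given $\widehat u\in L^2(\Omega)$, let $\vartheta_M^*$ minimize $\|u_N(\vartheta)-\widehat u\|$ over $\mathcal C^M$. Then, for $0<\alpha<\alpha^*$,*
$$\|\vartheta_M^*-\vartheta^*\|_*\le K\big(\|\widehat u-u^*\|+M^{-1}+N^{s-1}\big)^{(1-s)\alpha},$$
*with $K$ independent of $N$, $M$, and $\widehat u$.*

*Proof.* By Céa's lemma and Lemma 4.3, $\|u_N(\vartheta)-u(\vartheta)\|\lesssim N^{s-1}$ uniformly on $\mathcal C$. Compare $\vartheta_M^*$ with the given approximation of $\vartheta^*$ and use (4). For $e=u(\vartheta_M^*)-u^*$ this gives
$$\|e\|\lesssim\|\widehat u-u^*\|+M^{-1}+N^{s-1}.$$
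By interpolation and Lemma 4.3, $|||e|||\lesssim\|e\|^{1-s}\|e\|_{H^1}^s\lesssim\|e\|^{1-s}$. Now apply (2). $\square$

## 6 Conclusions

Whether one state identifies a Lipschitz two-point parameter depends on the regularity of the known kernel. Lipschitz factors always leave invisible perturbations, whereas for $s>1/2$ and nonzero Lipschitz sources a generic continuous factor leaves none. At interior parameters and for nonzero sources, the linear estimate behind [6, Theorem 4.1] holds for no kernel of this class. Under (R), the supremum of the Hölder exponents that can replace it is $\alpha^*$.

Several questions remain. We have not decided the endpoint $\alpha=\alpha^*$, nor whether (R) can be dropped when $\kappa>2$. For $s\le1/2$ the matching example uses a source adapted to a smooth state, and the exponent for a prescribed smooth source is not determined here. Finally, we do not claim that the rate in Theorem 5.2, where the misfit is measured in $L^2$, is optimal.

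## References

1. G. Alessandrini, An identification problem for an elliptic equation in two variables, *Ann. Mat. Pura Appl.* 145 (1986), 265–296.
2. H. Baers, G. Covi, A. Rüland, On instability properties of the fractional Calderón problem, *SIAM J. Math. Anal.* 57 (2025), 5454–5493.
3. A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, *SIAM J. Math. Anal.* 49 (2017), 1570–1592.
4. G. Covi, The inverse problem for the fractional conductivity equation: a survey, arXiv:2408.14200.
5. M. D'Elia, Q. Du, C. Glusa, M. Gunzburger, X. Tian, Z. Zhou, Numerical methods for nonlocal and fractional models, *Acta Numer.* 29 (2020), 1–124.
6. M. D'Elia, M. Gunzburger, Identification of the diffusion parameter in nonlocal steady diffusion problems, arXiv:1310.2558.
7. Q. Du, M. Gunzburger, R. B. Lehoucq, K. Zhou, Analysis and approximation of nonlocal diffusion problems with volume constraints, *SIAM Rev.* 54 (2012), 667–696.
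8. Y. C. Eldar, V. Pohl, Recovering signals from lowpass data, arXiv:0907.3576.
9. R. S. Falk, Error estimates for the numerical identification of a variable coefficient, *Math. Comp.* 40 (1983), 537–546.
10. B. Jin, Z. Zhou, Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems, *SIAM J. Numer. Anal.* 59 (2021), 119–142.
11. F. Lu, Q. An, Y. Yu, Nonparametric learning of kernels in nonlocal operators, arXiv:2205.11006.
12. N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001), 1435–1444.
13. G. E. Pfander, D. F. Walnut, Sampling and reconstruction of operators, arXiv:1503.00628.
14. A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.
15. X. Ros-Oton, J. Serra, The Dirichlet problem for the fractional Laplacian: regularity up to the boundary, *J. Math. Pures Appl.* 101 (2014), 275–302; arXiv:1207.5985.
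16. G. Uhlmann, P. Zimmermann, Fractional Calderón problem with $L^\infty$-conductivities, arXiv:2610.17524.
17. J. Wang, F. Lu, Y. Yu, When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators, arXiv:2606.17672.
18. S. Zhang, X. Wang, F. Lu, Minimax rates for learning kernels in operators, arXiv:2502.20368.
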